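# Complete Actionable Strategy Certificates in Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baier, Cauquil, Chau, Klüppelholz and Schmuck introduced Actionable Strategy Certificates (ASCerts) for finite turn-based stochastic parity games. Their optimal certificates are *relatively* complete: every strategy that follows one is optimal, and some strategy follows it. We obtain full completeness and determine its cost. For colors $1,\dots,d$, we construct a conflict-free certificate that is followed by exactly the subgame-optimal strategies. It adds $\lceil d/2\rceil$ memory modes and a conditional form of co-liveness to ASCerts. With history-dependent ranks, the same template characterizes the strategies that win with any given probability. For conflict-free certificates, both additions are necessary in the worst case. Without conditional co-liveness, such certificates need $2^{\Theta(m)}$ modes in the worst case to capture even the memoryless optimal strategies, where $m$ is the number of state-action pairs. The lower bound holds for three colors and pure strategies.

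**Keywords:** Stochastic games, Certificates, Strategy templates, Completeness

## 1 Introduction

*Games on graphs* model a controller that interacts with an adversarial and uncertain environment. Solving the game yields one correct strategy. A controller that must react to costs or faults at runtime needs more, namely a description of many correct strategies from which it can choose locally. *Strategy templates* [5,17] give such descriptions for qualitative objectives. They list actions that are forbidden, actions that may be used only finitely often, and groups of actions that must recur.

Baier et al. [6] carry this idea over to quantitative parity objectives. Their ASCerts combine a template with a rank that may not increase in expectation. Their relative completeness theorem states that all followers of an optimal ASCert are globally optimal and that a follower exists. Memoryless optimal strategies respect the rank, but they may violate the template. A certificate can therefore exclude the very behavior that is wanted at runtime. In this paper we remove this restriction and show what its removal requires.

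**Contribution.** All games are finite and turn-based, with colors $1,\dots,d$ and $m$ state-action pairs. Our certificates may use a deterministic finite memory, whose states we call *modes*. They are always *conflict-free*, so the controller can meet them by local choices alone.

- We construct one certificate that is followed by **exactly the subgame-optimal strategies**, with arbitrary memory and randomization (Theorem 1). These include all memoryless globally optimal strategies. The certificate has $\lceil d/2\rceil$ modes and uses *conditional* co-live sets. For Büchi objectives it is an ASCert in the original sense.
- With history-dependent ranks, the same template is sound and complete for **every probability threshold** (Theorem 2).
- A counter-based filter makes any strategy optimal. With suitable counter bounds, it leaves a given finite-memory subgame-optimal strategy unchanged with probability arbitrarily close to 1 (Theorem 3).
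- The number of modes is optimal in the worst case, and for $d\ge4$ no finite memory can replace conditional co-liveness (Theorem 4).
- With the original constraints, **$2^{\Theta(m)}$ modes are necessary and sufficient** in the worst case to capture all memoryless optimal strategies (Theorems 5 and 6). The lower bound holds even if only pure strategies must be captured and they may be spread over many certificates.

The proofs are in the appendix.

**Related work.** Conflict-free *templates* are due to Anand et al. [5], who observe that their construction misses winning strategies already in Büchi games. Phalakarn et al. [17] treat almost-sure and positive winning. Conditional live-groups appear in [4] as assumptions on the environment. The most general controllers of Klein et al. [15] capture all winning strategies in a non-stochastic setting, using a different formalism.

The *permissive strategies* of Bernet et al. [7] subsume all pure memoryless winning strategies of a non-stochastic parity game. With separating automata (see [11]), quasi-polynomial memory suffices for this. Theorem 6 shows that chance moves make the cost exponential, even when live-groups and co-live sets are available.

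*Supermartingale certificates* [1,2] certify satisfaction probabilities, and the split into an invariant and an almost-sure condition comes from that line of work. For probabilistic safety, Heck et al. [13] show that soundness and maximal permissiveness of shields can conflict. Hamel-De le Court et al. [12] obtain completeness by passing risk bounds along the history, and Theorem 2 uses this idea. Our Lemma 1 is a turn-based form of a theorem of Bordais et al. [9]. Falling back to a safe strategy after growing deadlines is also a known device [8].

## 2 Preliminaries

**Stochastic Games.** A game $\mathcal G$ has a finite state set $S=S_1\uplus S_2$, a finite set $\mathsf{En}$ of enabled state-action pairs, and transition probabilities $\delta(s,a,s')$. Every state has an enabled action, and Player $i$ chooses the action in $S_i$. We put $m=|\mathsf{En}|$. The game is an *MDP* if $S_2=\emptyset$.

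A strategy maps each finite play $\rho s$ that ends in a state of its player to a distribution over enabled actions. A play is *$\sigma_1$-compliant* if each of its Player 1 actions has positive probability under $\sigma_1$. We write $\sigma_1[\rho]$ for the continuation of $\sigma_1$ after $\rho$, and $\Pr_s^{\sigma_1,\sigma_2}$ for the measure on plays $\pi=s_0a_0s_1\dots$ from $s$. The prefix that ends in $s_t$ is $\pi_{\le t}$.

A *memory structure* $M$ has a finite set $Q$ of modes, an initial mode $q_0$, and an update function $Q\times\mathsf{En}\to Q$. Plays of $\mathcal G$ from $s$ correspond to plays of the product $\mathcal G\otimes M$ from $(s,q_0)$, and we identify them. A strategy has *finite memory* if it is memoryless on some such product.

**Objectives.** We fix a coloring $\mathrm{col}\colon S\to\{1,\dots,d\}$. If color 0 is needed, add 2 to all colors. Let $\mathrm{top}(\pi)$ be the largest color that occurs infinitely often in $\pi$. The parity objective $\Phi$ holds if $\mathrm{top}(\pi)$ is even. Put
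$$v(s)=\sup_{\sigma_1}\inf_{\sigma_2}\Pr\nolimits_s^{\sigma_1,\sigma_2}(\Phi),\qquad v(s,a)=\sum_{s'}\delta(s,a,s')\,v(s').$$

A strategy $\sigma_1$ is *globally optimal* if it guarantees $v(s)$ from every $s$. It is *subgame-optimal* if $\sigma_1[\rho]$ guarantees $v(s)$ from $s$ for every $\sigma_1$-compliant $\rho s$. The two notions agree for memoryless strategies.

An *end component* (EC) is a non-empty set of pairs that is strongly connected and whose successors all lie among its own states. It is *good* if its largest color is even. We use two standard facts.

- **(F1)** Both players have pure memoryless strategies that are optimal from every state. Moreover, $v(s)=\max_a v(s,a)$ on $S_1$ and $v(s)=\min_a v(s,a)$ on $S_2$ [10].
- **(F2)** Under any strategies, the set $\mathrm{Inf}(\pi)$ of pairs used infinitely often is almost surely an EC. The expected number of uses of pairs that lie in no EC is bounded independently of the strategies [3].

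**Ranks.** As in [6], let $I^*=\{s\mid v(s)>0\}$ and $\mathbf x^*=1-v$. A Player 1 pair is *value-preserving* if $v(s,a)=v(s)$. Outside $I^*$, every Player 1 pair is value-preserving. A strategy *follows* $\mathbf x^*$ if, after compliant plays, its choices never increase $\mathbf x^*$ in expectation. By (F1), this means that it uses only value-preserving pairs.

**Strategy Templates.** A template $\Lambda=(U,\mathcal D,\mathcal H)$ stands for the formula
$$\square\neg U\ \wedge\bigwedge_{(D,R)\in\mathcal D}(\square\lozenge D\Rightarrow\square\lozenge R)\ \wedge\bigwedge_{H\in\mathcal H}(\square\lozenge\,\mathrm{src}(H)\Rightarrow\square\lozenge H).$$
Here $U,D,R,H$ are sets of pairs, and $\mathrm{src}(H)$ is the set of states that occur in $H$. The pairs in $U$ are *unsafe*, and each $H$ is a *live-group*. Each $(D,R)$ is a Streett pair, which we read as a *conditional co-live set* $D$ that is *released* by $R$.

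The template is *plain* if every $R$ is empty. Plain templates are those of [5,6,17].

## 3 Overview and Problem Statement

**A Motivating Example.** A robot (Player 1) at state $p$ chooses `work`, which leads to $u$, or `visit`, which leads to $u$ through a radiation area $r$. At $u$, an operator (Player 2) returns the robot to $p$, either directly or through a decontamination station $g$. The states $r$ and $g$ have one action each and belong to Player 2. The colors are
$$\mathrm{col}(p)=\mathrm{col}(u)=2,\qquad \mathrm{col}(r)=3,\qquad \mathrm{col}(g)=4.$$
Always working wins, so all values are 1.

A plain template can ensure $\Phi$ by declaring `visit` co-live. This excludes the optimal strategy that visits $r$ once after each decontamination. We would rather allow `visit` to recur provided that $g$ recurs.

**Challenges and Problem Statement.** Taking $\Phi$ itself as the template would lose no strategy, but it would not tell the robot what to do. We therefore require that the constraints can be met locally.

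**Definition 1 (Certificate).** A *certificate* $T=(M,\mathbf x^*,\Lambda)$ consists of a memory structure $M$, the rank $\mathbf x^*$, and a template $\Lambda$ on $\mathcal G\otimes M$. A strategy $\sigma_1$ *follows* $T$ if it follows $\mathbf x^*$ and $\Pr_s^{\sigma_1,\sigma_2}(\Lambda)=1$ for all $s$ and $\sigma_2$. The certificate is *sound* if all its followers are globally optimal. It is *plain* if $\Lambda$ is plain.

The next definition adapts [5, Definition 1]. It also makes explicit that nothing is demanded of Player 2.

**Definition 2 (Conflict-Freeness).** A Player 1 pair of the product is *free* if it is value-preserving and lies neither in $U$ nor in any set $D$. A certificate is *conflict-free* if the following hold.

1. The set $U$ and all sets $D$ contain only Player 1 pairs.
2. Every Player 1 state has a free pair.
3. Every live-group $H$ contains a free pair at each Player 1 state of $\mathrm{src}(H)$, and all pairs at each Player 2 state of $\mathrm{src}(H)$.

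A conflict-free certificate is followed by its *default strategy*, which picks uniformly among the free pairs at the current product state.

> **Problem Statement:** Find a sound, conflict-free certificate that is followed by all subgame-optimal strategies, or at least by all memoryless ones. Determine how many modes this takes, with and without conditional co-live sets.

## 4 Complete Certificates

### 4.1 Certificate Synthesis

We first recall what subgame optimality requires (cf. [9, Theorem 1]).

**Lemma 1.** *If $\sigma_1$ follows $\mathbf x^*$, then $v(s_t)$ is almost surely eventually constant, from every state and against every $\sigma_2$. A strategy $\sigma_1$ is subgame-optimal if and only if*

- *(a) it follows $\mathbf x^*$, and*
- *(b) $\Pr_s^{\sigma_1,\sigma_2}(\lozenge\square I^*\wedge\neg\Phi)=0$ for all $s$ and $\sigma_2$.*

It remains to express (b) without conflicts. Fix a pure memoryless globally optimal strategy $\tau$. A *deviation* is a pair $(s,a)$ with $s\in S_1\cap I^*$ and $a\ne\tau(s)$. Let $o(s)=\mathrm{col}(s)$ if this color is odd, and $o(s)=1$ otherwise.

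The mode records the largest odd color since the last deviation. Formally, the modes of $M^*$ are the odd numbers in $\{1,\dots,d\}$, with $q_0=1$ and
$$q_{t+1}=\begin{cases}o(s_t)&\text{if }(s_t,a_t)\text{ is a deviation},\\ \max(q_t,o(s_t))&\text{otherwise.}\end{cases}\tag{1}$$

For odd $k$ and for $s\in S_1\cap I^*$, define the following sets of product pairs:

- $D_k$ consists of the deviations made in mode $k$.
- $R_k$ consists of all pairs at states of $I^*$ whose color exceeds $k$.
- $H_s=\{((s,q),\tau(s))\mid q\text{ a mode}\}\cup R_1$.

The template $\Lambda^*$ has no unsafe pairs. It has the constraints $(D_k,R_k)$ for odd $k\ge3$ and the live-groups $H_s$. Put $T^*=(M^*,\mathbf x^*,\Lambda^*)$.

**Lemma 2.** *From any state and under any strategies, almost every play that satisfies $\lozenge\square I^*$ satisfies $\Lambda^*$ if and only if it satisfies $\Phi$.*

**Theorem 1 (Completeness).** *The certificate $T^*$ is conflict-free and has $\lceil d/2\rceil$ modes. A strategy follows $T^*$ if and only if it is subgame-optimal. Given $\tau$ and $I^*$, the memory structure and the template can be built in time $O(dm)$.*

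In particular, every memoryless globally optimal strategy follows the whole certificate. Once $\tau$ and $v$ are known, no further game has to be solved, whereas the template step of [6] solves another parity game.

For $d\le3$, the certificate $T^*$ is plain. For $d\le2$ it also has a single mode. After dropping the pairs that $\mathbf x^*$ excludes, it is then an ASCert in the sense of [6]. This case covers Büchi objectives and reachability of absorbing targets.

In MDPs, conditional co-liveness is not needed for any $d$.

**Proposition 1.** *Every MDP has a plain conflict-free certificate with $\lceil d/2\rceil$ modes that is followed by exactly the subgame-optimal strategies.*

### 4.2 Arbitrary Thresholds

Below the optimal value, no fixed rank can be complete in general (cf. [13]). Let a fair coin lead to one of two states, in each of which Player 1 chooses between winning and losing. The two strategies that lose in exactly one of these states both meet the threshold $1/2$. A fixed rank and template that admit both also admit the strategy that loses in both states.

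We therefore let the rank depend on the history. A *running rank* for $\sigma_1$ from $\bar s$ is a map $\xi$ on the $\sigma_1$-compliant finite plays from $\bar s$ such that $\mathbf x^*(s)\le\xi(\rho s)\le1$ and
$$\xi(\rho s)\ \ge\ \sum_{a,s'}\mu(a)\,\delta(s,a,s')\,\xi(\rho s\,a\,s').\tag{2}$$
Here $\mu=\sigma_1(\rho s)$ if $s\in S_1$, and $\mu$ ranges over the Dirac distributions on enabled actions if $s\in S_2$.

**Theorem 2 (All Thresholds).** *Let $\lambda\in[0,1]$. A strategy $\sigma_1$ guarantees $\Phi$ with probability at least $\lambda$ from $\bar s$ if and only if it has a running rank $\xi$ with $\xi(\bar s)\le1-\lambda$ and*
$$\Pr\nolimits_{\bar s}^{\sigma_1,\sigma_2}\big(\Lambda^*\ \text{ or }\ \xi(\pi_{\le t})\to1\big)=1\quad\text{for all }\sigma_2.$$

The template depends on neither $\lambda$ nor $\sigma_1$. Taking $\lambda=v(\bar s)$ for each $\bar s$ characterizes all globally optimal strategies.

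### 4.3 Strategy Extraction

The certificate $T^*$ can be enforced with one counter $n_k$ per mode $k$. Fix a *schedule* $b\colon\mathbb N\to\mathbb N$ and a strategy $\sigma_1$ that proposes actions. All counters start at $b(0)$. At time $t$ in product state $(s,q)$, the *filter* acts as follows.

1. It sets $n_k:=b(t)$ for every $k<\mathrm{col}(s)$.
2. It *overrides* a proposed deviation by $\tau(s)$ if the deviation is not value-preserving or if $n_q=0$. It executes all other proposals.
3. If it executes a deviation, it decrements $n_q$.

**Theorem 3 (Extraction).** *Let $\varepsilon\in(0,1)$.*

1. *For every $\sigma_1$ and every schedule, the filtered strategy follows $T^*$.*
2. *If $\sigma_1$ is subgame-optimal, then for all $s$ and $\sigma_2$ there is a schedule under which the probability of ever overriding is at most $\varepsilon$.*
3. *If $\sigma_1$ also has finite memory, one schedule $b(t)=O(\log((t+2)/\varepsilon))$ achieves this for all $s$ and $\sigma_2$. The constant depends on the game and on $\sigma_1$.*

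The filtered strategy is always exactly optimal. The parameter $\varepsilon$ only bounds the chance of interference.

## 5 The Cost of Completeness

### 5.1 Capturing All Subgame-Optimal Strategies

Both additions made in Section 4 are necessary.

**Theorem 4.** *Consider sound conflict-free certificates that are followed by every pure finite-memory subgame-optimal strategy.*

1. *In the four-state game of Section 3, no such certificate is plain, whatever its number of modes.*
2. *For every $d\ge2$, there is a non-stochastic game with colors $1,\dots,d$ in which every such certificate has at least $\lceil d/2\rceil$ modes.*

### 5.2 Capturing Memoryless Strategies

Plain certificates can still capture all memoryless optimal strategies, by recording which actions have been used.

**Theorem 5 (Upper Bound).** *Every game has a sound, conflict-free, plain certificate with at most $\lceil d/2\rceil\,2^m$ modes that is followed by every memoryless globally optimal strategy, pure or randomized.*

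This is optimal up to the constant in the exponent.

**Theorem 6 (Lower Bound).** *There is an infinite family of games with colors $2,3,4$ and all values equal to 1 that has the following property. Take any collection of sound, conflict-free, plain certificates such that each pure memoryless globally optimal strategy follows one of them. Then these certificates have $2^{\Omega(m)}$ modes in total.*

In these games Player 2 walks on an expander. Each strategy under consideration has its own set of sheltered states, which a certificate can learn only from the actions it observes. With few modes it confuses many strategies. We show that Player 2 can then keep the play forever in places where the certificate must allow every action. There the default strategy loses.

On the same games, the certificate of Theorem 1 has two modes.

## 6 Conclusion

Relative completeness of ASCerts can be strengthened to an exact characterization of subgame optimality. The table gives the worst-case number of modes of a sound conflict-free certificate, for fixed $d$.

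| Strategies captured | Plain | With conditional co-live sets |
|---|---|---|
| subgame-optimal, $d\le3$ | $\lceil d/2\rceil$ | $\lceil d/2\rceil$ |
| subgame-optimal, $d\ge4$ | no finite number | $\lceil d/2\rceil$ |
| memoryless optimal, $d\ge4$ | $2^{\Theta(m)}$ | at most $\lceil d/2\rceil$ |

Our lower bounds assume deterministic mode updates. We leave open whether randomized updates that are hidden from Player 2 can make plain certificates smaller.

## A Proofs for Section 4

A state, pair or set *recurs* in a play if it occurs infinitely often.

### A.1 Completeness

**Proof of Lemma 1.** If $\sigma_1$ follows $\mathbf x^*$, then $v(s_t)$ is a bounded submartingale by (F1). It converges almost surely and takes finitely many values. Hence it is eventually equal to its limit $v_\infty$.

Assume (a) and (b). For every $\sigma_2$, almost surely
$$v(s_t)\le\mathbb E[v_\infty\mid\pi_{\le t}]\le\Pr(\lozenge\square I^*\mid\pi_{\le t})\le\Pr(\Phi\mid\pi_{\le t}).$$
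Player 2 can give any compliant finite play positive probability and then continue with any strategy. So $\sigma_1$ is subgame-optimal.

Conversely, let $\sigma_1$ be subgame-optimal, and let $\rho s$ be compliant with $s\in S_1$. Playing against an optimal Player 2 strategy gives $v(s)\le\sum_a\sigma_1(\rho s)(a)\,v(s,a)$, which is (a).

For any $\sigma_2$ we have $v(s_t)\le\Pr(\Phi\mid\pi_{\le t})$. By Lévy's 0–1 law, the right side tends to 0 on almost every play that violates $\Phi$. Such a play eventually stays outside $I^*$. This is (b). ∎

**Lemma A.1.** *Let $\sigma$ be memoryless and globally optimal. Let $E$ be an EC with states in $I^*$ such that, at each of its Player 1 states, its actions are exactly those in the support of $\sigma$. Then $E$ is good.*

*Consequently, under any strategies, almost every play that satisfies $\lozenge\square I^*$ and has finitely many deviations satisfies $\Phi$.*

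*Proof.* Start in a state of $E$, and let Player 2 choose uniformly among its actions in $E$ against $\sigma$. Then $\mathrm{Inf}(\pi)=E$ almost surely. Since $\sigma$ wins with positive probability from $I^*$, the EC $E$ is good. For the consequence, use (F2) and take $\sigma=\tau$ and $E=\mathrm{Inf}(\pi)$. ∎

**Lemma A.2.** *Mark infinitely many steps of a play $\pi$, and define $q_t$ by (1) with marked steps in place of deviations.*

- *(i) If $\mathrm{top}(\pi)$ is odd, then $q_t=\mathrm{top}(\pi)$ at infinitely many marked steps $t$.*
- *(ii) If $\mathrm{top}(\pi)$ is even, then $q_t<\mathrm{top}(\pi)$ for all large $t$.*

*Proof.* If $t'$ is the last marked step before $t$, then $q_t=\max\{o(s_j)\mid t'\le j<t\}$. For large $t$, this interval contains no color above $\mathrm{top}(\pi)$, which gives (ii). Infinitely many intervals between consecutive marked steps contain the color $\mathrm{top}(\pi)$, which gives (i). ∎

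**Proof of Lemma 2.** Let $\pi$ satisfy $\lozenge\square I^*$. By (F2), we may assume that $E=\mathrm{Inf}(\pi)$, taken in $\mathcal G$, is an EC.

Suppose $\pi\models\Phi$. Then $R_1$ recurs, so all live-groups are satisfied. If $D_k$ recurs, Lemma A.2(ii) gives $k<\mathrm{top}(\pi)$, so $R_k$ recurs. Hence $\pi\models\Lambda^*$.

Suppose now that $\pi\models\Lambda^*$ and that $k=\mathrm{top}(\pi)$ is odd. Then $R_k$ does not recur.

- If $k\ge3$, then $D_k$ does not recur either. By Lemma A.2(i), there are only finitely many deviations. So $E$ is good by Lemma A.1, a contradiction.
- If $k=1$, the live-groups force $(s,\tau(s))\in E$ for every Player 1 state $s$ of $E$. By using its actions in $E$, Player 2 keeps $\tau$ among the states of $E$. These all have color 1 and positive value, which contradicts the optimality of $\tau$. ∎

**Proof of Theorem 1.** The pairs of $\tau$ are free in every mode, and $R_1$ contains all pairs at each of its source states. So $T^*$ is conflict-free. The product has $O(dm)$ pairs. The time bound follows by representing each $R_k$ by its threshold $k$.

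Let $\sigma_1$ follow $\mathbf x^*$. By Lemma 1, almost every play eventually stays inside $I^*$ or eventually stays outside it. In the second case $\Lambda^*$ holds, since it mentions only pairs at states of $I^*$. In the first case, $\Lambda^*$ is almost surely equivalent to $\Phi$ by Lemma 2. Thus $\sigma_1$ follows $T^*$ exactly when condition (b) of Lemma 1 holds. ∎

**Proof of Proposition 1.** The union of two good ECs that share a state is a good EC. Hence the maximal good ECs are state-disjoint. In each maximal good EC $K$, fix a state $s_K$ of largest color. Change $\tau$ on $K$ so that it uses only pairs of $K$ and reaches $s_K$ almost surely. The new strategy wins almost surely from $K$, so it is still globally optimal.

Use $M^*$ for this $\tau$. Declare a deviation co-live, in every mode, if it lies in no good EC. For $s\in I^*$ and odd $k$, add the live-group $\{((s,k),\tau(s))\}\cup R_k$. The resulting template $\Lambda$ is plain and conflict-free, and it mentions only states of $I^*$. As in the proof of Theorem 1, it suffices to establish Lemma 2 for $\Lambda$.

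Let $\pi\models\lozenge\square I^*$. By (F2), assume that its recurring pairs form an EC of the product, and let $E$ be the projection of this EC to $\mathcal G$.

Suppose $\pi\models\Phi$. Then $E$ is good, so no co-live pair recurs. If there are finitely many deviations, every recurring state $(s,k)$ uses $\tau(s)$ infinitely often. Otherwise, $R_k$ recurs for every recurring mode $k$, by Lemma A.2(ii). In both cases $\pi\models\Lambda$.

Suppose that $\pi\models\Lambda$ and that $k=\mathrm{top}(\pi)$ is odd. By Lemmas A.1 and A.2(i), the set $J=\{s\mid(s,k)\text{ recurs}\}$ is non-empty. Since $R_k$ does not recur, the pair $((s,k),\tau(s))$ recurs for each $s\in J$. This pair leaves the mode at $k$, so $J$ is closed under $\tau$.

As $J\subseteq I^*$, it contains a bottom component of $\tau$ that is a good EC. So $J$ meets some maximal good EC $K$, and hence contains $s_K$. Every pair at a state of $K$ that is not in $K$ is co-live, by maximality of $K$. Therefore $E\subseteq K$. Since $E$ visits $s_K$, it is good, a contradiction. ∎

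### A.2 Thresholds and Extraction

**Proof of Theorem 2.** Let $\xi$ be as stated, and fix $\sigma_2$. By (2), $\xi(\pi_{\le t})$ is a bounded supermartingale. Its limit $\xi_\infty$ has expectation at most $1-\lambda$. On the event $\xi_\infty<1$, the template $\Lambda^*$ holds almost surely, and $\xi\ge\mathbf x^*$ gives $\lozenge\square I^*$. So $\Phi$ holds almost surely on this event, by Lemma 2. Hence
$$\Pr(\neg\Phi)\le\Pr(\xi_\infty=1)\le1-\lambda .$$

Conversely, let $\sigma_1$ guarantee $\lambda$, and put
$$\xi(\rho s)=\sup_{\sigma_2}\Pr\nolimits_s^{\sigma_1[\rho],\sigma_2}(\neg\Phi).$$
Then $\xi(\bar s)\le1-\lambda$ and $\xi(\rho s)\ge\mathbf x^*(s)$. Inequality (2) holds because Player 2 can choose a nearly best continuation separately after each one-step extension.

For any $\sigma_2$ we have $\xi(\pi_{\le t})\ge\Pr(\neg\Phi\mid\pi_{\le t})$. By Lévy's 0–1 law, almost every play with $\xi_\infty<1$ satisfies $\Phi$. It also satisfies $\lozenge\square I^*$, and hence $\Lambda^*$ by Lemma 2. ∎

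**Proof of Theorem 3.** *Part 1.* The counters are functions of the history, so the filter defines a strategy. This strategy uses only value-preserving pairs.

Consider a compliant play for which $k=\mathrm{top}(\pi)$ is odd. The counter $n_k$ is reset only finitely often, so only finitely many deviations occur in mode $k$. By Lemma A.2(i), the play has finitely many deviations in total. Lemma A.1 now gives condition (b) of Lemma 1, and Theorem 1 applies.

*Part 2.* Consider the unfiltered play. Let $N_{t,k}$ count the deviations in mode $k$ at times $t'\ge t$ such that no color above $k$ occurs at times $t+1,\dots,t'$.

This number is almost surely finite. If it is infinite, then $I^*$ recurs, so $\Phi$ holds almost surely by Lemma 1. Lemma A.2(ii) then gives a recurring color above $k$, a contradiction.

Choose $b(t)$ with $\Pr(\exists k\colon N_{t,k}>b(t))\le\varepsilon2^{-t-1}$. Couple the filtered and unfiltered plays until the first override. All proposals are value-preserving. So a first override in mode $k$ implies $N_{t,k}>b(t)$, where $t$ is the last time at which $n_k$ was set. A union bound over $t$ finishes the proof.

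*Part 3.* Fixing $\sigma_1$ gives a finite MDP for Player 2 on the reachable triples of state, mode and memory of $\sigma_1$. Fix $k$ and make all states of color above $k$ absorbing. Consider a remaining state at which a deviation in mode $k$ has positive probability. It lies in no EC, since otherwise Player 2 could make some $N_{t,k}$ infinite with positive probability.

By (F2), there is an integer $B\ge1$ such that $\mathbb E[N_{t,k}\mid\pi_{\le t}]\le B$ for all $s,\sigma_2,t,k$. Applying Markov's inequality after each block of $2B$ counted deviations gives $\Pr(N_{t,k}\ge2Bj)\le2^{-j}$. Take
$$b(t)=2B\left\lceil\log_2\frac{d(t+2)^2}{\varepsilon}\right\rceil .$$
The probability of an override is then at most $\sum_{t\ge0}\varepsilon/(t+2)^2\le\varepsilon$. ∎

## B Proofs for Section 5

### B.1 Necessity of Modes and Conditional Co-Liveness

A product state is *safely reachable* if a finite play without unsafe pairs leads to it from some $(s,q_0)$.

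**Lemma B.1.** *Let $T$ be a sound conflict-free certificate for a game in which all values are 1.*

- *(i) The default strategy wins almost surely from every safely reachable product state.*
- *(ii) Suppose that the game is non-stochastic and that every pure finite-memory subgame-optimal strategy follows $T$. Then an ultimately periodic play satisfies $\Lambda$ if and only if it satisfies $\Phi$.*

*Proof.* All strategies follow $\mathbf x^*=0$.

(i) Take a finite play without unsafe pairs that leads to the given state. Let Player 1 copy this play while the history is a proper prefix of it, and use the default strategy otherwise. This strategy follows $T$, so it wins almost surely. Player 2 can give the finite play positive probability, which proves the claim.

(ii) Let $\pi$ be ultimately periodic, and let Player 1 copy $\pi$ while the history is a prefix of it. Player 2 can then produce $\pi$ with probability 1.

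If $\pi\models\Phi$, use $\tau$ on all other histories. This strategy is pure, finite-memory and subgame-optimal, so $\pi\models\Lambda$. If $\pi\models\Lambda$, use the default strategy on all other histories. This strategy follows $T$, so $\pi\models\Phi$. ∎

**Proof of Theorem 4.** *Part 1.* Suppose that $T$ is plain. Let $B$ be a bottom strongly connected component of the product graph that is reachable from $(p,q_0)$. Take an ultimately periodic play from $(p,q_0)$ in which all pairs of $B$ recur. The state $g$ recurs, so this play satisfies $\Lambda$ by Lemma B.1(ii).

Hence $B$ is safely reachable, and all its Player 1 pairs are free. In $B$, the default strategy therefore chooses `visit` with probability $1/2$ in every round. It loses almost surely if Player 2 avoids $g$. This contradicts Lemma B.1(i).

*Part 2.* The only Player 1 state is $p$, of color 1. Its action `stop` leads to an absorbing state of color 2. Its action `go` leads to a state of color 1 at which Player 2 picks $j\in\{2,\dots,d\}$. The play then returns to $p$ through a state of color $j$. We call this a *$j$-round*. All values are 1.

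Consider the graph on modes with an edge labeled $j$ for the effect of a $j$-round. Let $B_d$ be a bottom component that is reachable from $q_0$. For $j=d-1,\dots,2$, let $B_j\subseteq B_{j+1}$ be a bottom component for the edges with labels at most $j$. Let $E_j$ be the set of product pairs used by rounds that start in $B_j$ and have labels at most $j$.

Some ultimately periodic play $\pi_j$ from $(p,q_0)$ has exactly $E_j$ as its recurring pairs. By Lemma B.1(ii), it satisfies $\Lambda$ exactly when $j$ is even. It contains no unsafe pair, since each of its prefixes extends to a winning ultimately periodic play.

Let $j\ge3$ be odd, and suppose that $B_j=B_{j-1}$. Then $E_{j-1}\subseteq E_j$, and the two sets have the same Player 1 pairs. We check that $\pi_j\models\Lambda$.

- If $(D,R)\in\mathcal D$ and $D$ meets $E_j$, then $D$ meets $E_{j-1}$. So $R$ meets $E_{j-1}$.
- If a Player 1 source of a live-group $H$ recurs in $\pi_j$, it recurs in $\pi_{j-1}$. So $H$ meets $E_{j-1}$.
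- If a Player 2 source of $H$ recurs, then $H$ recurs by conflict-freeness.

This is impossible because $j$ is odd. So $B_{j-1}\subsetneq B_j$ for all odd $j\ge3$, and $|B_d|\ge\lceil d/2\rceil$. ∎

### B.2 The Upper Bound

**Proof of Theorem 5.** Let $\mathcal P$ consist of the sets of Player 1 pairs that are contained in the support of some memoryless globally optimal strategy. For each $P\in\mathcal P$, fix such a strategy $\sigma_P$, with support $\hat P\supseteq P$. A state is *open* for $P$ if it has a pair in $\hat P\setminus P$.

*Construction.* The modes are the pairs $(P,k)$ with $P\in\mathcal P$ and odd $k\le d$. The initial mode is $(\emptyset,1)$. A Player 1 pair $(s,a)$ is added to $P$ if the result is in $\mathcal P$. Otherwise the pair is unsafe in this mode and $P$ stays unchanged. The component $k$ is updated by (1), with visits to open states in place of deviations.

There are no co-live pairs. The sets $R_k$ are defined as before. For each $P\in\mathcal P$, the live-groups are

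- **(L1)** $\{((s,P,k),a)\mid k\text{ odd}\}$, for each $(s,a)\in P$;
- **(L2)** $\{((s,P,k),a)\mid s\in I^*,\ (s,a)\in\hat P\setminus P\}\cup R_k$, for each odd $k$.

All pairs of $\hat P$ are free in the modes $(P,k)$, so the certificate is conflict-free. Along any play, the first component of the mode is eventually constant. We denote its final value by $P$.

*Soundness.* Consider a play that satisfies the template and $\lozenge\square I^*$, and for which $E=\mathrm{Inf}(\pi)$ is an EC. Suppose that $k=\mathrm{top}(\pi)$ is odd. No unsafe pair is used and (L1) holds. So at each Player 1 state of $E$, the sets $E$ and $P$ have the same actions.

Suppose that an open state recurs. By Lemma A.2(i), some $(s,P,k)$ with $s\in I^*$ open recurs. Since $R_k$ does not recur, (L2) forces a pair of $\hat P\setminus P$ to be used. This is impossible because $P$ is final.

Hence no state of $E$ is open. Lemma A.1, applied to $\sigma_P$, shows that $E$ is good, a contradiction. By (F2) and Lemma 1, every follower is subgame-optimal.

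*Completeness.* Let $\sigma$ be memoryless and globally optimal. It follows $\mathbf x^*$ by Lemma 1. The recorded set stays inside its support. So $\sigma$ uses no unsafe pair and satisfies (L1) almost surely.

Suppose that a source of an (L2) group recurs. If it is a source of $R_k$, the group is satisfied. Otherwise it has the form $(s,P,k)$ with $s\in I^*$ open. By Lemma 1, $\lozenge\square I^*$ and $\Phi$ then hold almost surely. Lemma A.2(ii) shows that $R_k$ recurs. ∎

### B.3 The Lower Bound

We use two known results.

- **Expanders** [14]. There are constants $\Delta$ and $h>0$ such that, for infinitely many $n$, some $\Delta$-regular graph on $n$ vertices has at least $h|A|$ edges leaving each vertex set $A$ with $|A|\le n/2$.
- **Pajor's lemma** [16]. Every $F\subseteq\{0,1\}^J$ shatters at least $|F|$ subsets of the finite set $J$. A subset is *shattered* if every assignment to it extends to a member of $F$.

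Fix such a graph with vertex set $V$ and $n\ge6$. Put $\eta=h/(4\Delta)\le1/4$. Choose an integer $L$, independent of $n$, such that
$$2(4L+1)(3/4)^{L\eta}\le1/2.\tag{3}$$

A set $A\subseteq V$ is *large* if it is connected and $|A|\ge2n/3$. A *cell* is an element of $V\times\{1,\dots,L\}$, and two cells are *adjacent* if their vertices are. A *transversal over $A$* consists of one cell at each vertex of $A$.

Let $\mathcal F$ be the set of all $4^{Ln}$ functions from cells to $\{0,1\}^2$. A set $F\subseteq\mathcal F$ *shatters* a transversal $W$ if every map $W\to\{0,1\}^2$ extends to a member of $F$. Put
$$\theta=2^n(3/4)^{L\eta n}\,4^{Ln}.$$

**Lemma B.2.** *Every $F\subseteq\mathcal F$ with $|F|>\theta$ shatters a transversal over a large set.*

*Proof.* View the members of $\mathcal F$ as vectors of $2Ln$ bits. A set of bit positions *misses* a vertex if there is no cell at that vertex of which it contains both bits. Of the $4^L$ choices of positions at one vertex, $3^L$ miss it. So at most $\theta$ sets of positions miss $\eta n$ or more vertices.

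By Pajor's lemma, $F$ shatters a set of positions whose set $K$ of missed vertices satisfies $|K|<\eta n$. Hence $F$ shatters a transversal over $V\setminus K$. It remains to find a large subset of $V\setminus K$.

Suppose that all components of $V\setminus K$ have fewer than $2n/3$ vertices. Then some union of components has between $n/4$ and $2n/3$ vertices: take one component of at least $n/4$ vertices if there is one, and otherwise add components until their size reaches $n/4$. At least $hn/4$ edges leave this union, and they all end in $K$. But $\Delta|K|<hn/4$, a contradiction. ∎

**Proof of Theorem 6.**

*Step 1: the game.* For cells $\ell$, adjacent cells $\ell'$ and bits $b$, the game has the following states.

- The Player 2 state $u_{\ell,b}$ has color 2. It can move to $g$ or to any $z_{\ell,b,\ell'}$.
- The Player 1 state $z_{\ell,b,\ell'}$ has color 2. Its actions `0` and `1` lead to $u_{\ell',0}$ and $u_{\ell',1}$. Its action `gamble` leads to $r_{\ell'}$.
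- The Player 2 state $r_\ell$ has color 3. Its only action leads to $u_{\ell,0}$ or $u_{\ell,1}$, each with probability $1/2$.
- The Player 2 state $g$ has color 4. It can move to any $u_{\ell,b}$.

Since $\Delta$ and $L$ are constants, $m=\Theta(n)$.

For $f\in\mathcal F$, write $f(\ell)=(y_\ell,w_\ell)$. Call $u_{\ell,y_\ell}$ *exposed* and $u_{\ell,1-y_\ell}$ *sheltered* for $f$. Define a pure memoryless strategy by
$$\sigma_f(z_{\ell,b,\ell'})=\begin{cases}1-y_{\ell'}&\text{if }b\ne y_\ell,\\ y_{\ell'}&\text{if }b=y_\ell\text{ and }w_{\ell'}=0,\\ \texttt{gamble}&\text{if }b=y_\ell\text{ and }w_{\ell'}=1.\end{cases}$$

Each visit to color 3 leads to a sheltered state with probability $1/2$. From a sheltered state, $\sigma_f$ does not see color 3 again before visiting $g$. So if color 3 recurs, then almost surely $g$ recurs. Thus every $\sigma_f$ wins almost surely from every state, and all values are 1.

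Let $T$ be a sound, conflict-free, plain certificate with $N$ modes, and let $Y=\{f\mid\sigma_f\text{ follows }T\}$. We prove
$$|Y|\le(2Ln+1)\,N\,2^{-n}\,|\mathcal F|.\tag{4}$$
Summing (4) over a collection that covers all $\sigma_f$ shows that it has at least $2^n/(2Ln+1)$ modes in total, which proves the theorem. Assume from now on that (4) fails.

*Step 2: strategies that the certificate confuses.* For $f\in Y$, consider the Markov chain on the product in which Player 1 uses $\sigma_f$ and Player 2 chooses uniformly. Fix a bottom component $B_f$ that is reachable from $(g,q_0)$. It contains a state over $g$.

With positive probability the chain reaches $B_f$, and then all pairs that it uses in $B_f$ recur almost surely. Since $\sigma_f$ follows the plain certificate $T$, the states of $B_f$ are safely reachable and the Player 1 pairs used in $B_f$ are free.

A *checkpoint* is a product state over $g$ or over some $u_{\ell,b}$. There are $(2Ln+1)N$ checkpoints. For a checkpoint $c$, let
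$$Y(c)=\{f\in Y\mid c\in B_f,\text{ and }c\text{ lies over }g\text{ or over a state exposed for }f\}.$$

At a checkpoint $c$ over $u_{\ell,b}$, Player 2 *queries* an adjacent cell $\ell'$ by moving to $z_{\ell,b,\ell'}$. The *outcome* of the query is $(y,w)$ if the next checkpoint lies over $u_{\ell',y}$, where $w=1$ if Player 1 gambled and $w=0$ otherwise. The query and its outcome determine the next checkpoint $c'$. The definition of $\sigma_f$ and the closure of $B_f$ give:

> **(★)** If $f\in Y(c)$ and $f(\ell')=(y,w)$, then $f\in Y(c')$, and the Player 1 pair used by this outcome is free.

*Step 3: pruning.* This step resembles the thickness arguments of [18]. Start with $Z=Y$. For a checkpoint $c$ and an assignment $\alpha$ to a transversal, possibly the empty one, put
$$Z(c)=Z\cap Y(c),\qquad Z(c,\alpha)=\{f\in Z(c)\mid f\text{ extends }\alpha\}.$$
While some $Z(c,\alpha)$ is non-empty and has at most $\theta$ members, delete its members from $Z$.

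There are $(4L+1)^n$ assignments $\alpha$, and each pair $(c,\alpha)$ causes at most one deletion step. By (3), the number of deleted functions is at most
$$(2Ln+1)\,N\,(4L+1)^n\,\theta\ \le\ (2Ln+1)\,N\,2^{-n}|\mathcal F|\ <\ |Y|.$$
So the final set $Z$ is non-empty. By Lemma B.2, it satisfies:

> **(★★)** Every non-empty $Z(c,\alpha)$ shatters a transversal over a large set.

*Step 4: a starting point.* Let $c$ be a checkpoint over $u_{\ell,b}$, and let $i$ be the vertex of $\ell$. Call $c$ *ambiguous* if $Z(c)$ shatters a transversal over $A\setminus\{i\}$ for some large set $A\ni i$. An ambiguous checkpoint lies in some $B_f$, so it is safely reachable.

Since $Z\neq\emptyset$, some checkpoint $c_0$ over $g$ has $Z(c_0)\ne\emptyset$. By (★★), $Z(c_0)$ shatters a transversal $W$ over a large set. Pick $\ell\in W$, and let $c$ be the successor of $c_0$ over $u_{\ell,0}$. Then $Z(c)$ contains all $f\in Z(c_0)$ with $y_\ell=0$, so it shatters $W\setminus\{\ell\}$. Thus $c$ is ambiguous.

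*Step 5: keeping the play ambiguous.* Let $c$ be ambiguous, with vertex $i$, large set $A$, and shattered transversal $W$ over $A\setminus\{i\}$. Fix a spanning tree of $A$ rooted at $i$. Player 2 walks down this tree and queries the cell of $W$ at each vertex it enters.

No cell is queried twice on such a walk. So the outcomes seen so far, together with any outcome of the next query, agree with some member of $Z(c)$. By (★), all three actions are free at every Player 1 state on the walk.

We claim that Player 2 can force the walk to reach an ambiguous checkpoint after at least one query, whatever the outcomes are. Suppose not. In the finite game in which Player 2 picks children and an opponent picks outcomes, backward induction then gives the opponent a pure strategy that avoids such checkpoints.

Each vertex of the tree is reached by a unique sequence of queries. The opponent's strategy therefore fixes one outcome for each cell of $W$. Call this assignment $\alpha$. For $j\in A\setminus\{i\}$, let $c_j$ be the checkpoint reached at $j$ under these outcomes. No $c_j$ is ambiguous.

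The set $F=Z(c,\alpha)$ is non-empty because $W$ is shattered. By (★), $F\subseteq Z(c_j)$ for every $j$. By (★★), $F$ shatters a transversal over a large set $A'$. Since $|A\cap A'|\ge n/3\ge2$, there is a vertex $j\in A\cap A'$ with $j\ne i$. Then $Z(c_j)$ shatters a transversal over $A'\setminus\{j\}$, so $c_j$ is ambiguous. This contradiction proves the claim.

*Step 6: conclusion.* Starting from the checkpoint of Step 4, Player 2 repeats Step 5 forever and never visits $g$. All three actions are free at every Player 1 state that is reached. The default strategy therefore gambles with probability $1/3$ at each query, and color 3 recurs almost surely. So the default strategy loses from a safely reachable state, which contradicts Lemma B.1(i). Hence (4) holds. ∎
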